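# Sharp Constants in Figiel's Inequalities for the Moduli of Smoothness and Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine Figiel's constant, which enters the estimates for subgradient and projection methods in Banach spaces. In every real Banach space of dimension at least two, the modulus of smoothness satisfies $\rho(2\tau)\le 4\rho(\tau)$. The least constant $L$ such that $\rho(\sigma)/\sigma^2\le L\rho(\tau)/\tau^2$ in all such spaces, for $0<\tau\le\sigma$, is $9/8$. The least constant in the companion inequality for the modulus of convexity is $32/27$.

**Key words:** *modulus of smoothness, modulus of convexity, Figiel's constant, difference inequalities, subgradient method.*

**AMS Subject Classification:** 46B20, 52A21, 90C25.

## 1 Introduction

We look for the least constants $L$ and $L'$ such that the inequalities

$$\frac{\rho_B(\sigma)}{\sigma^2}\le L\,\frac{\rho_B(\tau)}{\tau^2},\qquad 0<\tau\le\sigma,\tag{1.1}$$

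$$\frac{\delta_B(\epsilon)}{\epsilon^2}\le L'\,\frac{\delta_B(\eta)}{\eta^2},\qquad 0<\epsilon\le\eta\le2,\tag{1.2}$$

hold in every real Banach space $B$ with $\dim B\ge2$. All spaces below are of this kind. The moduli of smoothness and convexity are

$$\rho_B(\tau)=\sup\{\tfrac12(\|x+\tau y\|+\|x-\tau y\|)-1:\ \|x\|=\|y\|=1\},$$

$$\delta_B(\epsilon)=\inf\{1-\tfrac12\|x+y\|:\ \|x\|=\|y\|=1,\ \|x-y\|=\epsilon\}.$$

We write $\|\cdot\|_*$ for the norm of $B^*$ and use four classical facts (see [6], [7, §1.e], [8]).

**(P1)** $\rho_B$ is convex and $\rho_B(0)=0$, so $\rho_B(\tau)/\tau$ is nondecreasing.

**(P2)** If $\|x\|,\|y\|\le1$ and $\|x-y\|\ge\epsilon$, then $\frac12\|x+y\|\le1-\delta_B(\epsilon)$. In particular, $\delta_B$ is nondecreasing.

**(P3)** $\delta_B(\epsilon)\le1-\sqrt{1-\epsilon^2/4}$ and $\rho_B(\tau)\ge\sqrt{1+\tau^2}-1$.

**(P4)** $\rho_{B^*}(\tau)=\sup_{0\le\epsilon\le2}\{\tau\epsilon/2-\delta_B(\epsilon)\}$, and

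$$1+\rho_B(\tau)=\sup\Big\{\Big\|\frac{p+q}2\Big\|_*+\tau\Big\|\frac{p-q}2\Big\|_*:\ \|p\|_*,\|q\|_*\le1\Big\}.\tag{1.3}$$

The question comes from the paper of Alber and Iusem [2] on the subgradient method in Banach spaces. Following [1], they express their bounds for the duality mapping, the generalized projection and the distance between consecutive iterates in terms of $L$. For this number, called Figiel's constant, they can quote only upper and lower estimates.

The earlier results are as follows. Lindenstrauss [6] showed that $\limsup_{\tau\to0}\rho_B(2\tau)/\rho_B(\tau)\le4$. Inequality (1.1) is classically obtained by iterating an estimate of the form $\rho_B(2\tau)\le(4+O(\tau))\rho_B(\tau)$. Figiel [3] proved that $L<3.18$ and $L'\le4L$. As reported in [2], Şerb [9] lowered the first bound to $1.7$, which gives $L'\le6.8$. We know of no better bounds. Guirao and Hájek [4] showed that an inequality of type (1.2), together with monotonicity and the bound in (P3), characterizes moduli of convexity up to equivalence.

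Our results are these. Theorem 3.2 removes the error term from the doubling estimate: $\rho_B(2\tau)\le4\rho_B(\tau)$ for all $\tau>0$. Theorem 3.3 and Example 3.4 give

$$L=9/8,$$

and Theorem 3.6 and Example 3.7 give

$$L'=32/27.$$

Neither constant improves if only uniformly convex and uniformly smooth spaces are admitted (Remark 3.8).

## 2 Some difference inequalities

This section contains two lemmas on second differences, one for each modulus. The first is a one-sided estimate. Related one-sided moduli are compared with $\rho_B$ and $\delta_B$ in [5], but we need more precise constants.

**Lemma 2.1** *Fix $\tau>0$ and put $s=\rho_B(\tau)/\tau$. Let $x,v$ be unit vectors, and let $\varphi,\psi$ belong to the unit ball of $B^*$, with $\varphi(x)=1$ and $\varphi(v)\le0\le\psi(v)$. Put*

$$b=\psi(x),\qquad A=(\psi-b\varphi)(v),\qquad D=(\psi-\varphi)(v).$$

*If $A>0$, then $D\ge A$ and*

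$$1-b\ge\frac{\tau}{4s}\,A\,(D-2s).$$

**Proof.** We have $D-A=-(1-b)\varphi(v)\ge0$. The functional $(\psi(v)\varphi-\varphi(v)\psi)/D$ is a convex combination of $\varphi$ and $\psi$. It vanishes at $v$ and equals $A/D$ at $x$. Hence $\|x+tv\|\ge A/D$ for all $t$.

Put $h=\tau A/D$, $x_n=x+nhv$ and $G_n=\|x_n\|-\varphi(x_n)\ge0$. By (P1),

$$G_{n+1}-2G_n+G_{n-1}\le2\|x_n\|\,\rho_B(h/\|x_n\|)\le2hs.$$

Since $G_0=0\le G_{-1}$, summing twice gives $G_n\le hs\,n(n+1)$ for $n\ge0$. On the other hand, $G_n\ge(\psi-\varphi)(x_n)=b-1+nhD$. Therefore

$$1-b\ge h\Big[\frac{(D-s)^2}{4s}-s\Big(n-\frac{D-s}{2s}\Big)^2\Big].$$

As $(D-s)/(2s)>-1/2$, some integer $n\ge0$ makes the last square at most $1/4$. The right-hand side is then at least $hD(D-2s)/(4s)$, as required. ■

**Lemma 2.2** *Let $\lambda\ge1$, $\nu\ge0$ and $\beta:=\nu\lambda\le0.172$. Let $F:[-\lambda,\lambda]\to[0,\infty)$ be concave and satisfy*

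$$\mathcal LF(t):=F(t+\nu)-\tfrac12\big(F(t-1)+F(t+1)\big)\ge1,\qquad|t|\le\lambda-1.\tag{2.1}$$

*If $H\ge1$, $\nu H\le\lambda$ and $F(\nu H)=H$, then $H\ge\frac{27}{32}\lambda^2$.*

**Proof.** Put $\kappa=27/32=0.84375$ and suppose that $H<\kappa\lambda^2$. Define

$$\theta=\lambda-1,\qquad z=\nu(H-1),\qquad I=[\nu-\theta,\nu+\theta],$$

$$H_1=F(\nu-\theta),\qquad H_2=F(\nu+\theta),\qquad M=\min\{H_1,H_2\}.$$

Then $0\le z\le\nu(\lambda+1)\theta\le\theta$, so $\nu H\in I$. Taking $t=-\theta,\theta,z$ in (2.1), we get

$$H_1\ge1+\tfrac12F(1-\theta),\qquad H_2\ge1+\tfrac12F(\theta-1),\tag{2.2}$$

$$H\ge1+\tfrac12\big(F(z-1)+F(z+1)\big).\tag{2.3}$$

By concavity, $F\ge M$ on $I$, and

$$F(t)\ge H_1\frac{\lambda+t}{1+\nu}\quad(t\le\nu-\theta),\qquad F(t)\ge H_2\frac{\lambda-t}{1-\nu}\quad(t\ge\nu+\theta).\tag{2.4}$$

We reach a contradiction in each of four cases.

*Case 1: $2\theta\le1-\nu$.* Put $S_1=H_1/(1+\nu)$, $S_2=H_2/(1-\nu)$ and $Z=1-\nu^2-\theta^2>0$. By (2.2) and (2.4),

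$$(1+\nu)S_1\ge1+\theta S_2,\qquad(1-\nu)S_2\ge1+\theta S_1.$$

Hence $ZS_1\ge\lambda-\nu$ and $ZS_2\ge\lambda+\nu$. In the present case

$$z-1\le\nu-\theta,\qquad z+1\ge\nu+\theta,\tag{2.5}$$

so (2.3) and (2.4) give

$$Z(H-1)\ge\tfrac12\big[(\lambda-\nu)(\theta+z)+(\lambda+\nu)(\theta-z)\big]=\lambda\theta-\nu^2(H-1).$$

Thus $H\ge1/(2-\lambda)$. This is at least $\kappa\lambda^2$, because $\lambda^2(2-\lambda)\le32/27$.

In Cases 2 and 3 we have $1-\nu<2\theta\le2$. Then $\lambda(3-2\lambda)<\beta$, whence $\lambda>1.44$ and $\nu<0.12$. Whenever (2.5) holds, (2.3) and (2.4) give

$$H\ge1+M\,\frac{\theta-\nu z}{1-\nu^2}\ge1+M\Big(\theta-\frac{\beta^2(\kappa-1/\lambda)}{1-\nu^2}\Big).\tag{2.6}$$

The last fraction is less than $0.007$ for $\lambda\le1.56$, and less than $0.011$ for $\lambda\le2$.

*Case 2: $1-\nu<2\theta\le1+\nu$.* Here $0.44<\theta<0.56$ and (2.5) holds. Put $u=\theta/(1+\nu)\le1/2$. Since $1-\theta\in I$, (2.2) and (2.4) give $H_1\ge1+M/2$ and $H_2\ge1+uH_1$. If $M=H_1$, then $M\ge2$. Otherwise $M\ge1+u+uM/2$. In either event

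$$M\ge\frac{2+2u}{2-u}\ge\frac{2(1.12+\theta)}{2.24-\theta}\ge2\theta+0.853.$$

The last inequality amounts to $2\theta^2-1.627\theta+0.32928\ge0$, which holds for $\theta\ge0.44$. By (2.6),

$$H-\kappa\lambda^2\ge1+(2\theta+0.853)(\theta-0.007)-\kappa(1+\theta)^2=1.15625\,\theta^2-0.8485\,\theta+0.150279.$$

This polynomial is positive at $0.44$ and increases from there on.

*Case 3: $1+\nu<2\theta\le2$.* Now $u=\theta/(1+\nu)>1/2$ and $\pm(1-\theta)\in I$. Apply (2.1) at $t=\pm(1-\theta)-\nu$, and use (2.4) and the bound $F\ge M$ on $I$:

$$F(\theta-1)\ge1+\frac M2\Big(\frac{2\theta-1-\nu}{1+\nu}+1\Big)=1+uM,$$

$$F(1-\theta)\ge1+\frac M2\Big(\frac{1-\nu}{1+\nu}+\frac{2\theta-1+\nu}{1+\nu}\Big)=1+uM.$$

By (2.2), $M\ge3/(2-u)\ge\frac43(1+u)>2$. Since $4\theta\le\lambda^2$, we have $1+u\ge\lambda-\theta\nu\ge\lambda(1-\beta/4)$, and so $M\ge1.276\lambda$. Moreover $H\ge M>2$, so $z\ge\nu$ and the second inequality in (2.5) holds.

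If the first one holds too, then (2.6) gives

$$H-\kappa\lambda^2\ge1+1.276\lambda(\lambda-1.011)-\kappa\lambda^2\ge0.43\lambda^2-1.3\lambda+1>0.$$

Otherwise $z-1\in I$, and (2.3) gives

$$H\ge1+\frac M2\Big(1+\frac{\theta-z}{1-\nu}\Big)=1+\frac M2\cdot\frac{\lambda-\nu H}{1-\nu}\ge1+\frac{M\lambda}2\cdot\frac{1-\kappa\beta}{1-\beta/2}.$$

The last fraction exceeds $0.935$. As $\lambda\le2$, we obtain $H\ge(0.25+0.596)\lambda^2>\kappa\lambda^2$.

*Case 4: $\lambda>2$.* We use a maximum principle. The cubic $\Psi(t)=(\lambda^2-t^2)(1+\frac23\nu t)$ satisfies $\Psi''(t)=-2-4\nu t$ and

$$\mathcal L\Psi(t)=1+\tfrac23\beta^2-\nu^2\big(1+2t^2+2\nu t+\tfrac23\nu^2\big)\le1+\tfrac23\beta^2.$$

Let $\Phi$ agree with $\Psi$ on $I$ and at $\pm\lambda$, and interpolate linearly on the two remaining intervals. The error bound for linear interpolation gives

$$\Psi-\Phi\le\tfrac14(1+\nu)^2\le\tfrac14(1+\tfrac32\beta)\quad\text{on the left interval},$$

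$$\Psi-\Phi\le\tfrac14(1-\nu)^2(1+2\beta)\quad\text{on the right interval}.$$

If $\lambda\le4$, then $\nu\ge\beta/4$, and the second bound is also at most $\frac14(1+\frac32\beta)$.

Let $|t|\le\theta$. The interval $I$ contains $t+\nu$ and has length greater than $2$, so at most one of the points $t\pm1$ lies outside it. Hence

$$\mathcal L\Phi(t)\le1+\tfrac23\beta^2+\tfrac18(1+\tfrac32\beta)<1.178,$$

except possibly when $\lambda>4$ and $t+1\notin I$. In that event $t>\lambda/2$, and

$$\mathcal L\Phi(t)\le1+\tfrac16\beta^2+\tfrac18(1+2\beta)<1.178.$$

Thus $W=1.178F-\Phi$ satisfies $\mathcal LW>0$ on $[-\theta,\theta]$. It is continuous on $I$, concave on the two outer intervals, and nonnegative at $\pm\lambda$. If it took a negative value, it would attain its minimum on $I$, contradicting $\mathcal LW>0$. So $W(\nu H)\ge0$. With $h=H/\lambda^2<\kappa$, this reads

$$1.178\,h\ge1-\beta^2h\big(h-\tfrac23+\tfrac23\beta^2h^2\big)>0.995.$$

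But $1.178\kappa<0.994$. ■

## 3 Moduli of smoothness and convexity: estimates and sharpness of the constants

We begin with the doubling inequality. Fix $\tau>0$ and put

$$r=\rho_B(\tau),\qquad s=r/\tau,\qquad c=\sqrt{s/(2\tau)}.$$

By (P3), $2r+r^2\ge\tau^2$, that is,

$$4c^2+s^2\ge1.\tag{3.1}$$

The next lemma shows that a pair of functionals violating the doubling inequality must be markedly asymmetric. In a Euclidean plane the number $a$ below would vanish for unit functionals $p\ne\pm q$.

**Lemma 3.1** *Let $w,\varphi$ be unit functionals and $y$ a unit vector with $\varphi(y)=1$ and $a:=w(y)\ge0$. Let $0\le\Delta\le1$ and $e\ge0$. Suppose that*

$$p=(1-\Delta)w+e\varphi,\qquad q=(1-\Delta)w-e\varphi$$

*belong to the unit ball of $B^*$, and that*

$$\Delta<2\tau(e-2s).\tag{3.2}$$

*Then $e>3s$ and $a(a+s)>c^2$.*

**Proof.** By (1.3), $\Delta\ge\tau(e-s)$. Together with (3.2), this gives $e>3s$.

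Put $R=1+r-\tau e/2$ and $\gamma=\tau a\Delta/2$. Since $(p-w)(y)=e-a\Delta$ and $(w-q)(y)=e+a\Delta$, (1.3) yields

$$\|(w+p)/2\|_*\le R+\gamma,\qquad\|(w+q)/2\|_*\le R-\gamma.$$

Thus $(w+p)/2$ and $(w+q)/2+2\gamma w$ both have norm at most $R+\gamma$. Their half-sum is $(1-\Delta/2+\gamma)w$, and their half-difference takes the value $e/2-a\gamma$ at $y$. By (1.3) and homogeneity,

$$1-\Delta/2+\gamma+\tau(e/2-a\gamma)\le(1+r)(R+\gamma).$$

Rearranging and using (3.2) twice, we obtain

$$0<\tau e-2r-\frac\Delta2\le\gamma(\tau a+r)-\frac r2(\tau e-2r)\le\frac{\tau^2\Delta}2\big(a(a+s)-c^2\big).\qquad■$$

**Theorem 3.2** *Let $B$ be a real Banach space with $\dim B\ge2$. Then $\rho_B(2\tau)\le4\rho_B(\tau)$ for all $\tau>0$.*

**Proof.** Since $\rho_B$ is the supremum of the moduli of the two-dimensional subspaces, we may assume that $\dim B=2$. Suppose that $\rho_B(2\tau)>4r$. Taking norming functionals in the definition of $\rho_B(2\tau)$, we find unit functionals $p,q$ with

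$$\|(p+q)/2\|_*+2\tau\|(p-q)/2\|_*>1+4r.$$

Write them as in Lemma 3.1, interchanging them if necessary so that $a\ge0$. Then (3.2) holds. The lemma and (3.1) give $3s<e\le1$ and $(a+s/2)^2>c^2+s^2/4\ge1/4$. Hence

$$a>c-s/2,\qquad a>(1-s)/2.\tag{3.3}$$

Put $b=p(y)=a(1-\Delta)+e\le1$. We shall show that $a$ cannot be as large as (3.3) requires.

*Step 1: $e<1/2$.* Suppose that $f:=1-e\in[0,1/2]$. Since $p-\varphi=q+(2e-1)\varphi$, we have $\|p-\varphi\|_*\ge2f$. Applying (1.3) to $p$ and $\varphi$ gives $(1+b)/2+\tau f\le1+r$. Together with $b\le1$, this yields

$$a(1-\Delta)\le f-2\tau\max\{f-s,0\}.$$

In view of (3.2), the function

$$\Lambda(t)=a\big(1-2\tau(1-2s-t)\big)-t+2\tau\max\{t-s,0\}$$

is negative at $t=f$. It is affine on $[0,s]$ and on $[s,1/2]$, so we get a contradiction if it is nonnegative at $0$, $s$ and $1/2$.

Recall that $s<1/3$. By (3.1), $\tau\le2s/(1-s^2)$. With (3.3), this gives

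$$\Lambda(0)\ge a\,\frac{1-4s+7s^2}{1-s^2}>0,\qquad \Lambda(s)\ge\frac{1-s}2\cdot\frac{1-4s+11s^2}{1-s^2}-s=\frac{(1-3s)^2}{2(1+s)}\ge0.$$

Finally,

$$2\Lambda(1/2)=\tau-(1-2a)(1-\tau+4r),$$

where $1-\tau+4r>0$ because $\Lambda(0)>0$. This settles the case $a\ge1/2$. If $a<1/2$, then $s/\tau=2c^2<2a(a+s)<1/2+s$, and by (3.3)

$$(1-2a)(1-\tau+4r)<s(1-\tau+4r)=\tau(s/\tau-s+4s^2)<\tau(\tfrac12+\tfrac49)<\tau.$$

So $\Lambda(1/2)>0$ again.

*Step 2: lower bounds for $p(y)$ and $q(y)$.* By Step 1, $s<1/6$, and hence $c>0.49$ by (3.1). Put

$$\xi=2e/3\in(2s,1/3),\qquad k=\frac\tau{4s}=\frac1{8c^2}<1.$$

The number $\omega=\tau c=s/(2c)$ is less than $1/5$, so $\tau(c-s/2)=\omega-\omega^2<1/6$. By (3.2) and (3.3),

$$a(1-\Delta)\ge(c-s/2)(1-\Delta)>c-\frac s2-\frac{e-2s}3>c-\frac e3.$$

Writing $b'=q(y)=b-2e$, we get

$$b>c+\xi,\qquad b'>c-2\xi.\tag{3.4}$$

Fix a unit vector $z$ with $q(z)=1$. Since $p(z)=1+2e\varphi(z)\le1$, we have $-1\le\varphi(z)\le0$.

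*Step 3: $c>2\xi$.* We have

$$p(z)\ge1-2e>0,\qquad(p-\varphi)(z)=1-(1-2e)\varphi(z)\ge1,$$

and consequently $(p-b\varphi)(z)\ge1+(1-b)\varphi(z)\ge b$. Lemma 2.1, with $x=y$, $v=z$ and $\psi=p$, gives $1-b\ge kb(1-\xi)$. By (3.4),

$$1>(c+\xi)\big(1+k(1-\xi)\big).$$

Suppose that $c\le2\xi$. As a function of $\xi\in[c/2,1/3]$, the right-hand side has derivative $1+k(1-c-2\xi)\ge1-k/3>0$. Evaluating it at $\xi=c/2$, we find

$$1>\frac{3c}2+\frac3{16c}-\frac3{32}.$$

But this expression increases for $c\ge0.49$ and exceeds $1.02$ at $c=0.49$.

*Step 4: conclusion.* By Step 3, $b'>0$. Consider

$$\chi=p-b\varphi=q-b'\varphi,\qquad N=\|\chi\|_*.$$

Then $\chi(y)=0$ and $N\ge\chi(z)\ge1$. We estimate $N$ from both sides.

Take a unit vector $v$ with $\chi(v)=N$. Then $-b'\varphi(v)=N-q(v)\ge0$ and $p(v)=N+b\varphi(v)\ge0$. Lemma 2.1, with $x=y$ and $\psi=p$, gives

$$1-b\ge kN(N-\xi)\ge kN^2(1-\xi).$$

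By (3.4) and the arithmetic–geometric mean inequality,

$$1-\xi>\frac c2+\frac c2+\frac{N^2(1-\xi)}{8c^2}\ge3\Big(\frac{N^2(1-\xi)}{32}\Big)^{1/3}.$$

Therefore

$$N<\sqrt{32/27}\,(1-\xi)<1.09\,(1-\xi).\tag{3.5}$$

Since $N\ge1$, this implies $\xi<1/12$. In particular, $c>3\xi$.

Next apply Lemma 2.1 with $(z,-y,q,\chi/N)$ in place of $(x,v,\varphi,\psi)$. Put $\mu=\chi(z)/N\ge1/N$. Then $A=\mu b'$ and $D=b'$, so $1-\mu\ge k\mu b'(b'-2s)$. Hence

$$N\ge\frac1\mu\ge1+\frac{(c-2\xi)(c-3\xi)}{8c^2}\ge\frac98-\frac{5\xi}{8c}\ge1.125-1.28\,\xi.$$

Comparison with (3.5) gives $0.035<0.19\,\xi$, which contradicts $\xi<1/12$. ■

**Theorem 3.3** *Let $B$ be a real Banach space with $\dim B\ge2$. Then:*

*(i) $\rho_B(\lambda\tau)\le(3\lambda-2)\rho_B(\tau)$ for $1\le\lambda\le2$ and $\tau>0$;*

*(ii) inequality (1.1) holds with $L=9/8$.*

**Proof.** (i) By convexity and Theorem 3.2,

$$\rho_B(\lambda\tau)\le(2-\lambda)\rho_B(\tau)+(\lambda-1)\rho_B(2\tau)\le(3\lambda-2)\rho_B(\tau).$$

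(ii) Write $\sigma=2^n\lambda\tau$ with an integer $n\ge0$ and $1\le\lambda\le2$. Then $\rho_B(\sigma)\le4^n(3\lambda-2)\rho_B(\tau)$. It remains to note that $\frac98\lambda^2-(3\lambda-2)=\frac18(3\lambda-4)^2\ge0$. ■

**Example 3.4** The constants in Theorems 3.2 and 3.3 are best possible. Let $n\ge2$ and $\theta=\pi/(4n)$. Let the unit ball of $B^*$ be a regular $4n$-gon inscribed in the Euclidean unit circle.

By convexity, the supremum in (1.3) is attained at two vertices. If the angle between them is $2j\theta$, their half-sum and half-difference have Euclidean lengths $\cos j\theta$ and $\sin j\theta$. Both point towards vertices if $j$ is even, and towards midpoints of sides if $j$ is odd. Thus

$$1+\rho_B(t)=\max_{0\le j\le2n}g_j(\cos j\theta+t\sin j\theta),$$

where $g_j=1$ for even $j$ and $g_j=1/\cos\theta$ for odd $j$.

For $\tau=\tan2\theta$, the $j$-th term is $g_j\cos((j-2)\theta)/\cos2\theta$, and so

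$$\rho_B(\tau)=1/\cos2\theta-1=2\theta^2+o(\theta^2).$$

The term $j=3$ gives $\rho_B(\lambda\tau)\ge(6\lambda-4)\theta^2+o(\theta^2)$. Hence $\rho_B(\lambda\tau)/\rho_B(\tau)\to3\lambda-2$ as $n\to\infty$, for each $\lambda\in[1,2]$. The choice $\lambda=4/3$ shows that $L\ge9/8$.

One consequence concerns the hypothesis $\delta_B(\epsilon)\ge C\epsilon^2$ used in [2]. It can be checked near zero with no loss in the constant.

**Corollary 3.5** *Let $B$ be a real Banach space with $\dim B\ge2$, and let $C>0$. If $\delta_B(\epsilon)\ge C\epsilon^2$ on some interval $[0,\epsilon_0]$ with $\epsilon_0>0$, then the same inequality holds on $[0,2]$.*

**Proof.** By (P2) and (P4), $\rho_{B^*}(\tau)\le\tau^2/(16C)$ for $\tau\le C\epsilon_0^2$. Theorem 3.2 extends this bound to all $\tau>0$. Then (P4) gives $\delta_B(\epsilon)\ge\tau\epsilon/2-\tau^2/(16C)$, and we take $\tau=4C\epsilon$. ■

Figiel's bound $L'\le4L$ now gives $L'\le9/2$. The exact value requires a direct argument.

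**Theorem 3.6** *Let $B$ be a real Banach space with $\dim B\ge2$. Then (1.2) holds with $L'=32/27$.*

**Proof.** Since $\delta_B$ is the infimum of the moduli of the two-dimensional subspaces, we may assume that $\dim B=2$. We may also assume that $\delta:=\delta_B(\epsilon)>0$. Put

$$\lambda=\eta/\epsilon,\qquad e=\eta/2,\qquad\Delta=\delta_B(\eta),\qquad H=\Delta/\delta\ge1,$$

and suppose that $H<\frac{27}{32}\lambda^2$. By (P3),

$$\Delta<\lambda^2\delta\le\frac{e^2}{1+\sqrt{1-e^2/\lambda^2}}\le1-\sqrt{1-e^2}.\tag{3.6}$$

By compactness, there are unit vectors $w,v$ such that $(1-\Delta)w\pm ev$ have norm one. Take a unit functional $\varphi$ with $\varphi(v)=1$. Changing the signs of $v$ and $\varphi$ if necessary, we have $a:=\varphi(w)\ge0$. From $a(1-\Delta)+e\le1$ and (3.6) we get

$$a\le\sqrt{(1-e)/(1+e)}<1.$$

Put $\nu=2a\delta/\epsilon$, and write $e=2T/(1+T^2)$ with $0<T\le1$. By (3.6),

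$$\nu\lambda=\frac{a\lambda^2\delta}e\le\frac{T(1-T)}{1+T}\le3-2\sqrt2<0.172.$$

For $|t|\le\lambda$, define

$$P(t,h)=(1-\Delta)w+\tfrac12\epsilon tv+\delta h(w-av),\qquad F(t)=\max\{h:\|P(t,h)\|\le1\}.$$

The function $F$ is finite, nonnegative and concave.

Let $|t|\le\lambda-1$. The values of $\varphi$ at the two points $P(t\pm1,F(t\pm1))$ differ by $\epsilon$, because $\varphi(w-av)=0$. By (P2), their midpoint has norm at most $1-\delta$, so it remains in the unit ball after adding $\delta w$. Since $P(t,h)+\delta w=P(t+\nu,h+1)$, this proves (2.1).

Finally, $\nu H<\lambda$ and $P(\nu H,H)=w$. For $h>0$ we have $\|w+h(w-av)\|\ge1+h(1-a)>1$. Hence $F(\nu H)=H$. Lemma 2.2 now gives $H\ge\frac{27}{32}\lambda^2$, a contradiction. ■

**Example 3.7** The constant $32/27$ is best possible. Put $f(t)=\min\{\frac35,\frac45-|t|\}$. For small $h\ge0$, let $\delta_h$ be the modulus of convexity of the plane with unit ball

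$$K_h=\{(t,y):\ t^2+y^2\le1,\ |y|\le\tfrac35+hf(t)\}.$$

Horizontal vectors have their Euclidean length in this norm. The points $(\pm\frac45,\frac35)$ show that $\delta_h(\frac85)\le h$, and hence $\delta_h(\frac65)\to0$ as $h\to0$.

Consider pairs attaining $\delta_h(\frac65)$, along any sequence $h\to0$ on which they converge. The limit pair spans a segment of length $\frac65$ in the boundary of $K_0$. Up to sign, it is therefore $(t^*\pm\frac35,\frac35)$ with $|t^*|\le\frac15$. The mean of the values $f(t^*\pm\frac35)$ is $\frac15$, so the midpoints $m_h$ of the pairs have ordinate at most $\frac35+\frac15h+o(h)$.

On the other hand, $f(t^*)=\frac35$. Thus, for any $0<\gamma<\frac23$, the point $(1+\gamma h)m_h$ belongs to $K_h$ when $h$ is small. It follows that $\delta_h(\frac65)\ge\frac23h-o(h)$, and

$$L'\ge\frac23\Big(\frac43\Big)^2=\frac{32}{27}.$$

**Remark 3.8** Every norm on the plane is a limit of smooth, strictly convex norms. The values $\rho_B(\tau)$, and $\delta_B(\epsilon)$ for $\epsilon<2$, depend continuously on the norm. Hence Examples 3.4 and 3.7 show that both constants remain optimal among uniformly convex and uniformly smooth spaces, which is the setting of [1, 2]. In the estimates of those papers, Figiel's constant may be taken equal to $9/8$.
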